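# Tight Bounds for De-anonymization from Chosen Attributes

Claude

*Autonomous unpublished manuscript*

## (How Much a Record's Most Revealing Exact Values Give Away)

### Abstract

In a sparse database of $N$ records, where no two records have similarity above $1-\delta$, Narayanan and Shmatikov narrow a target down to $k$ candidates using about $\ln(N/k)/\delta$ random attributes. We determine how far this bound improves when the adversary knows the exact values of the target's *most revealing* attributes. If the database has null entries, the adversary may also know that an entry is null, and how many entries are not.

Let $\delta\le 1/2$, $\ln N\ge\ln^2(32/\delta)$, $1\le k\le N/2$ and $d=\ln N/\ln(32/\delta)$. In the worst sparse database, the number of attributes needed to leave a typical target with at most $k$ matching records is
$$\Theta\big(d\,((N/k)^{1/d}-1)\big),$$
with absolute constants. For unique identification, choosing the attributes saves only a factor of order $\ln(1/\delta)$. For $k=N^\gamma$ with fixed $\gamma<1$, it saves a further factor of order $\delta^{-\gamma}$. Both savings disappear if sparsity is dropped or if ratings are matched with a tolerance of one point.

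## 1 Introduction

A few facts about a person are often enough to find her record in an anonymized dataset. Narayanan and Shmatikov [1] demonstrated this on the Netflix Prize data and explained it by *sparsity*. If a record differs from every other in a $\delta$ fraction of the attributes, then each random attribute eliminates, on average, at least a $\delta$ fraction of its rivals. Their Theorems 2 and 3 accordingly use about $\ln N/\delta$ attributes to identify the record, and about $\ln(N/k)/\delta$ to place it in a lineup of size $k$.

These theorems treat all attributes alike. The experiments in [1], however, show that some attributes reveal much more than others, and the model of [1] permits any rule for selecting them. A publisher cannot control which facts about a subscriber become known. We therefore ask what sparsity implies when the adversary holds the most damaging ones.

**Our contributions.** Throughout, $0<\delta\le1/2$ and
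$$L=\ln\frac{32}{\delta},\qquad d=\frac{\ln N}{L},\qquad F(k)=d\big((N/k)^{1/d}-1\big).$$

We first give an algorithm that selects revealing clues (section 4). In every sparse database with $N\ge32/\delta$, it finds for 99% of the records a set of $O(F(k)+1)$ clues that leaves at most $k$ matches. A clue is an exact attribute value, possibly null, or the number of non-null entries in the record. The bound does not depend on the number of attributes or on their domain.

Next we construct databases on which no selection does better, up to a constant factor, provided $\ln N\ge L^2$ (section 5). In this range the two results also determine the entropic measure of de-anonymization proposed in [1]. Up to an additive constant, sparsity forces the $m$ most revealing clues to leak
$$\min\{\ln N,\ d\ln(1+\Theta(m/d))\}$$
nats about the target's identity, and it forces no more.

Finally, we show that this law is specific to chosen, exact clues in sparse data (section 5.2). The table gives the worst-case cost of a lineup of size $N^\gamma$ in sparse databases without nulls. Here $0\le\gamma<1$ and $\delta\le1/8$ are fixed, $N$ is large, and constants depend only on $\gamma$.

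| Auxiliary information | Attributes needed |
|---|---|
| Random attributes, as in [1] | $\Theta(\ln N/\delta)$ |
| Answers to adaptive questions | $\Theta\big(\ln N/(\delta\ln\frac1\delta)\big)$ |
| Most revealing attributes | $\Theta\big(\ln N/(\delta^{1-\gamma}\ln\frac1\delta)\big)$ |

## 2 Related work

Datta, Sharma and Sinha [2] and Merener [3] give conditions on the database and the auxiliary information under which variants of the attack in [1] succeed. Work on database alignment [4] finds thresholds for randomly generated data. We instead take the worst sparse database and the best clues. Our measure of exposure is a record-by-record version of $k^m$-anonymity [5].

For $k=1$, a set of identifying attributes is called a teaching set [6] or witness set. The closest earlier result is by Kushilevitz, Linial, Rabinovich and Saks [7]. They prove that $N$ distinct binary vectors have average witness size $O(\sqrt N)$, and that the points and lines of a projective plane attain this. Their bound involves neither the distance between records nor larger lineups. Cohen, Randriam and Zémor [8] study the opposite extreme, large codes in which all witnesses are small.

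For $k=1$ and no nulls, our upper bound also follows from the standard entropy argument for decision trees, which we recall in section 5.2. What is new in that case is the lower bound. For $k=N^\gamma$ with $\gamma>0$, Theorem 3 shows that decision trees cannot achieve our upper bound as $\delta\to0$.

We borrow three ideas. Building a teaching set by repeatedly restricting a class is standard; see, for example, [9]. Hiding a point behind the lines through it comes from [7]. Fitting exponentially many well-separated codewords into short lists of symbols, by means of a subcode over a smaller field, appears in the list-recovery lower bounds of Guruswami and Rudra [10].

## 3 Model

**Database.** A database $D$ has $N$ rows, called records, and finitely many columns, called attributes. An entry is either a value from an arbitrary domain or the null symbol $\perp$. The support $\mathrm{supp}(r)$ is the set of attributes on which $r$ is non-null. We assume that supports are nonempty.

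**Sparsity and similarity.** We use the measure of [1], with two values counted as similar when they are equal:
$$\mathrm{Sim}(r,r')=\frac{|\{i: r_i=r'_i\ne\perp\}|}{|\mathrm{supp}(r)\cup\mathrm{supp}(r')|}.$$

**Definition 1 (Sparsity).** A record $r$ is *$\delta$-separated* if $\mathrm{Sim}(r,r')\le1-\delta$ for every other row $r'$. The database is *$\delta$-sparse* if all its records are $\delta$-separated.

The definition in [1] allows a fraction of exceptional records. Our upper bound accommodates them, because it applies to the separated records of any database. Our main lower bound needs none.

**Adversary model.** A *clue* about $r$ is a true statement of the form "$r_i=v$", where $v$ may be null, or "$|\mathrm{supp}(r)|=s$". The support size is suggested as auxiliary information in [1]. When the database has no nulls it is useless, and clues are simply attribute values.

**Privacy breach.** The *lineup* of a set of clues consists of the records that satisfy all of them. It corresponds to the matching set of Algorithm 1A in [1].

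**Definition 2 (Smallest lineup).** $\ell_m(r)$ is the minimum size of the lineup over all sets of at most $m$ clues about $r$.

Members of a lineup tie under every score that depends on a candidate only through its agreement with the clues. A lower bound on $\ell_m$ therefore applies to all such scores, whatever weights they give to rare attributes. We do not count information conveyed by the selection rule itself. An accomplice could, for instance, encode the row number in the choice of columns.

## 4 Clue selection algorithm

The algorithm does not commit to a target in advance. It maintains the current lineup $E$ and a subset $H\subseteq E$ of records that it still hopes to expose, and it tries to shrink $E$ without exhausting $H$. For a statement "$r_i=v$", let $a$ and $b$ be the fractions of $H$ and of $E$, respectively, that satisfy it.

**Algorithm 1.** The inputs are an integer $\lambda\ge1$, a number $k\in[e^d,N]$, and a set $H_0$ of at least $N/\lambda$ records that are $\delta$-separated.

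1. Choose a support size $s$ such that $H_0$ contains at least a $1/\lambda$ fraction of the records of that size. This is the first clue. Let $E$ be the set of records of that size, $H=H_0\cap E$, and $\kappa=1-\ln k/\ln N$.
2. While $|E|>\lambda k$:
   - among statements "$r_i=v$" with $a>0$, add one that minimizes $b/a^\kappa$;
   - remove from $E$ and $H$ the records that violate it;
   - decrease $\kappa$ by $e^{-\kappa L}/(4\ln N)$.
3. Output any record of $H$, together with the clues.

At $\kappa=0$, step 2 would pick the rarest available value. A positive exponent also charges for the potential targets that a clue discards.

### 4.1 Analysis: large lineups

**Theorem 1.** *Let $N\ge32/\delta$, $1\le k\le N$ and $m\ge6F(k)+3$, and let $\lambda$ be a positive integer. In any database of $N$ records, fewer than $N/\lambda$ records are $\delta$-separated and have $\ell_m(r)>\lambda k$.*

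**Proof for $k\ge e^d$.** We first show that step 2 always makes progress.

**Lemma 1.** *Let $H\subseteq E$ be sets of records, all of support size $s$. Suppose that $|H|\ge2$ and that the records of $H$ are $\delta$-separated. Let $0<\kappa\le1-1/L$ and $u=e^{\kappa L}$. Then some statement "$r_i=v$" has $a>0$ and*
$$b\le\Big(1-\frac1{4u}\Big)a^\kappa .$$

*Proof.* Put $\eta=1/(4u)$ and $a_0=\delta/32=e^{-L}$. Then
$$a_0^\kappa=1/u,\qquad a_0^{1-\kappa}=a_0u\le1/e,\qquad 1-\kappa\ge1/u. \tag{1}$$
The last inequality holds because $(1-\kappa)e^{\kappa L}$ is nondecreasing on $[0,1-1/L]$.

Suppose the lemma fails. Write $a_{iv},b_{iv}$ for the two fractions belonging to "$r_i=v$". Summing $b_{iv}>(1-\eta)a_{iv}^\kappa$ over the values that occur in $H$ gives, for each attribute $i$,
$$\sum_v a_{iv}^\kappa<\frac1{1-\eta}\le1+\frac1{3u}. \tag{2}$$

*Every attribute is nearly constant.* For each $i$, fix a most frequent value in $H$ and call it the usual value. Let $A_i$ and $B_i$ be the fractions of $H$ and of $E$ that have any other value.

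If $A_i>1/2$, then all $a_{iv}<1/2$. The sum in (2) is then at least $2^{1-\kappa}\ge1+(\ln2)/u$, which is impossible. Hence $A_i\le1/2$.

By subadditivity of $t\mapsto t^\kappa$, the sum in (2) is at least $1+g(A_i)$, where $g(t)=t^\kappa-t$. The function $g$ is concave, and (1) gives
$$g(a_0)\ge\frac{1-1/e}{u}>\frac1{3u},\qquad g(1/2)=\frac{2^{1-\kappa}-1}{2}\ge\frac{\ln2}{2u}>\frac1{3u}.$$
Thus $A_i<a_0$. Since the lemma also fails for the usual value, $1-B_i>(1-\eta)(1-A_i)$. It follows that $B_i<\eta+a_0$.

*Unusual values have substantial total weight in $H$.* Two independent uniform members of $H$ are distinct with probability at least $1/2$, and in that case they differ on at least $\delta s$ attributes. They differ on attribute $i$ with probability at most $2A_i$. Therefore
$$\sum_iA_i\ge\delta s/4=8a_0s. \tag{3}$$

*Their total weight in $E$ is bounded.* Let $I$ be the set of attributes whose usual value is non-null. Each of these is non-null in at least half of $H$, so $|I|\le2s$. Outside $I$, the unusual values are exactly the non-null ones. As every record has $s$ non-null entries,
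$$\sum_{i\notin I}A_i\ge s-|I|,\qquad \sum_{i\notin I}B_i\le s-\sum_{i\in I}(1-B_i).$$
Consequently
$$\sum_iB_i\le\sum_iA_i+2\sum_{i\in I}B_i\le\sum_iA_i+4s(\eta+a_0).$$

Dividing by $\sum_iA_i$ and using (3) gives $\sum_iB_i/\sum_iA_i\le\frac32+\frac{\eta}{2a_0}$. By averaging, some unusual value has $0<a<a_0$ and a ratio $b/a$ no larger than this. For that value,
$$\frac b{a^\kappa}\le\Big(\frac32+\frac\eta{2a_0}\Big)a_0u\le\frac3{2e}+\frac18<\frac34\le1-\eta,$$
a contradiction. $\square$

We claim that Algorithm 1 maintains the invariant
$$|E|\le\lambda k\,|H|^\kappa. \tag{4}$$
It holds initially, because $|E|\le\lambda|H|$ and $|H|^{1-\kappa}\le N^{1-\kappa}=k$.

Whenever the loop is entered, (4) forces $|H|\ge2$ and $\kappa>0$. The assumption $k\ge e^d$ gives $\kappa\le1-1/L$. Lemma 1 therefore applies, and the new sets satisfy
$$|E'|\le\lambda k\,|H'|^\kappa e^{-1/(4u)}\le\lambda k\,|H'|^{\kappa-1/(4u\ln N)},$$
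since $1\le|H'|\le N$. This is (4) for the new exponent.

To count the iterations, follow $u=e^{\kappa L}$. It starts at $(N/k)^{1/d}$ and exceeds 1 whenever the loop is entered. Each iteration multiplies it by $e^{-y}$, where $y=1/(4ud)\le1/4$. Since $1-e^{-y}\ge7y/8$, each iteration lowers $u$ by at least $1/(5d)$. There are thus at most $\lceil5F(k)\rceil$ iterations.

We have shown that any set of at least $N/\lambda$ separated records contains one whose support size and $\lceil5F(k)\rceil$ further clues leave at most $\lambda k$ matches. So fewer than $N/\lambda$ separated records lack such clues. $\square$

### 4.2 Analysis: small lineups

**Proof of Theorem 1 for $k<e^d$.** Apply the previous case with $e^d$ in place of $k$, noting that $F(e^d)\le F(k)$. With fewer than $N/\lambda$ exceptions, each separated record $r$ obtains a lineup of at most $\lambda e^d$ records, all of the same support size $s$.

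Every rival in this lineup differs from $r$ on at least $\delta s$ attributes. Because the two supports have equal size, at least half of these attributes lie in $\mathrm{supp}(r)$. Some attribute in $\mathrm{supp}(r)$ therefore removes at least a $\delta/2$ fraction of the remaining rivals. After $\lceil2d/\delta\rceil$ such clues, fewer than $\lambda$ rivals remain, so the lineup has size at most $\lambda$.

In this range $F(k)\ge d(e^{L-1}-1)\ge10d/\delta$. The total number of clues is at most $3+5F(k)+2d/\delta\le6F(k)+3$. $\square$

The clues can be found in polynomial time by running Algorithm 1 repeatedly on the separated records not yet exposed, followed if necessary by the greedy steps above.

## 5 Case study: databases that resist every choice of clues

Sparsity places each rival far from the target, so one might expect some clue to remove many rivals at once. We now surround almost every record by rivals whose differences from it are spread evenly over the attributes. They stay evenly spread after many clues have been used. The rivals must also be shared among the targets, or they would make up most of the database.

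### 5.1 The construction

**Theorem 2.** *Let $\ln N\ge L^2$ and $1\le k<N$. There is a $\delta$-sparse database of $N$ records, without nulls, such that for every $m\le2^{-28}F(k)$:*

- *at least 99% of the records have $\ell_m(r)>k$;*
- *the average of $\ln\ell_m(r)$ over all records is at least $\ln k-2$.*

**Proof.** We use the standard tail bounds $\Pr[\mathrm{Bin}(n,\frac12)\le n/4]\le e^{-n/8}$ and, for a binomial variable $X$ of mean $\mu$, $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

The database will be a union of binary tables. We repeat columns so that the tables have equal width, and give each table its own two symbols. Records from different tables then have similarity zero. Write $q=(N/k)^{1/d}$.

**Case 1: $q<2^{24}$.** Here $F(k)\le dq\ln q\le2^{24}\ln(N/k)$, so $m\le\frac1{16}\ln(N/k)$.

A *Hadamard table* of size $2^t$ has rows and columns indexed by $\mathbb F_2^t$, with inner products as entries. Distinct rows differ in half the columns. Each clue is a linear equation, so $m$ clues leave at least $2^{t-m}$ matches.

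Use one such table for each term in the binary expansion of $N$. For every $z>0$, at most $2z$ records lie in tables of size at most $z$. Hence the average of $\ln(N/\text{table size})$ is at most $\int_0^\infty\min(1,2e^{-y})\,dy<2$. The average of $\ln\ell_m(r)$ is then at least $\ln N-2-m\ln2\ge\ln k-2$.

The first assertion is trivial if $m=0$. Otherwise $N/k\ge e^{16}$. All but a $2e^{-8}$ fraction of the records lie in tables larger than $\sqrt{Nk}$, and for them $\ell_m(r)>2^{-m}\sqrt{Nk}\ge k$.

**Case 2: $q\ge2^{24}$.** Let $j=\lfloor d\rfloor$. Since $d\ge L\ge\ln q$, we have $j\ge16$ and $e^L\le e^{j+1}\le4^j$. Choose powers of two $P$ and $Q$ with
$$\frac1{8\delta}<P\le\frac1{4\delta},\qquad 2^{-25}q<Q\le2^{-24}q,$$
and set $K=P/Q$. From $P>e^L/256$ and $q=e^Lk^{-1/d}$ we get $K\ge2^{16}k^{1/d}$. Since $k^{1/d}\le e^L\le4^j$,
$$K^j\ge2^{16j}k^{1-1/d}\ge2^{14j}k. \tag{5}$$
Also $jQ\ge2^{-26}F(k)$, so it suffices to defeat every set of $jQ$ clues.

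*A code.* Choose $g_1,\dots,g_{8j}\in\mathbb F_2^j$ so that every nonzero $z\in\mathbb F_2^j$ has $g_p\cdot z\ne0$ for at least $2j$ indices $p$. A random choice fails with probability at most $2^je^{-j}<1$.

For a vector space $W$ over $\mathbb F_2$ and $z\in W^j$, write $g_p\cdot z=\sum_l g_{pl}z_l\in W$. The same property holds for every nonzero $z\in W^j$. To see this, apply a linear functional that is nonzero on some $z_l$.

*Attributes and targets.* Let $U$ and $V$ be vector spaces over $\mathbb F_2$ of sizes $K$ and $Q$. The attributes are the $M=8jP$ triples $(p,x,y)\in[8j]\times U\times V$. For each $(\alpha,\beta)\in U^j\times V^j$ there is a *target*. It has value 1 on the $8j$ attributes
$$(p,\ g_p\cdot\alpha,\ g_p\cdot\beta),\qquad p\in[8j],$$
and value 0 elsewhere.

*Decoys.* Draw $T=(K/2)^j$ independent *templates* $(\varphi,S)$. Here $\varphi:U\to V$ is a uniformly random linear map, and $S$ is an independent, uniformly random subset of $[8j]\times U$. For each template and each $c\in V^j$ there is a *decoy*. It has value 1 on the attributes
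$$(p,\ x,\ \varphi(x)+g_p\cdot c),\qquad(p,x)\in S,$$
and value 0 elsewhere. In all there are $P^j$ targets and $TQ^j=2^{-j}P^j$ decoys.

**Lemma 2.** *With probability at least $3/4$, this table is $\delta$-sparse.*

*Proof.* We require two properties of the templates.

- The sets $S$ of any two templates differ in at least $2jK$ points.
- For every template and every set $I$ of $2j$ indices, $|S\cap(I\times U)|\ge jK/2$. In particular, this intersection has at least $10j$ points.

They fail with probability at most $T^2e^{-jK}+T2^{8j}e^{-jK/4}$. This is below $1/4$ because $T\le K^j$ and $K\ge2^{16}$.

When both hold, any two records differ on at least $2j$ attributes:

- For two targets, this is the property of the code.
- A target has $8j$ ones, while a decoy has at least $10j$.
- Decoys from different templates differ on some attribute $(p,x,y)$ for each $(p,x)\in S\triangle S'$.
- Decoys from one template with offsets $c\ne c'$ differ on some $(p,x,y)$ for each $(p,x)\in S$ with $g_p\cdot(c-c')\ne0$. There are at least $10j$ such points.

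All similarities are therefore at most $1-2j/M=1-1/(4P)\le1-\delta$. $\square$

**Lemma 3.** *With probability at least $3/4$, for every target and every set of $jQ$ attributes, more than $k$ decoys agree with the target on that set.*

*Proof.* Fix a target $(\alpha,\beta)$ and a set $\Omega$ of $jQ$ attributes. From a template $(\varphi,S)$, take the decoy with $c=\beta-\varphi(\alpha)$, where $\varphi$ acts coordinatewise. By linearity, its ones are at
$$\big(p,\ x,\ \varphi(x-g_p\cdot\alpha)+g_p\cdot\beta\big),\qquad(p,x)\in S.$$
If $S$ contains the $8j$ points $(p,g_p\cdot\alpha)$, then this decoy has a 1 wherever the target does.

Now consider an attribute $(p,x,y)\in\Omega$ on which the target is 0. If $x=g_p\cdot\alpha$, then $y\ne g_p\cdot\beta$, and the decoy is also 0 there. If $x\ne g_p\cdot\alpha$, call the attribute *dangerous* when
$$y=\varphi(x-g_p\cdot\alpha)+g_p\cdot\beta.$$
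This has probability $1/Q$, since $\varphi$ sends a nonzero vector to a uniform element of $V$. The number $Z$ of dangerous attributes thus satisfies $\mathbb E Z\le j$.

The decoy agrees with the target on $\Omega$ if $S$ contains the $8j$ points above and omits the point $(p,x)$ of each dangerous attribute. These two collections of points are disjoint. By Jensen's inequality, agreement has probability at least $\mathbb E\,2^{-8j-Z}\ge2^{-9j}$.

The templates are independent, so the number of them for which this decoy agrees is binomial. By (5), its mean is at least $T2^{-9j}\ge16^jk$. It is at most $k$ with probability at most $\exp(-16^j/8)$.

There are at most $P^jM^{jQ}$ choices of the target and $\Omega$. Since $P\le4^j/128$, both $\ln P$ and $\ln M$ are at most $2j$. The logarithm of the number of choices is therefore at most
$$2j^2+2j^2Q\le4j^2P\le16^j/32.$$
A union bound completes the proof. $\square$

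Fix a table satisfying both lemmas. It has at most $2P^j\le2^{-j}N$ records. Fill the database with copies of it, the last of which may be incomplete. All but a $2^{1-j}$ fraction of the records are targets in complete copies, and these have $\ell_{jQ}(r)>k$. This gives the first assertion. The second follows because $\ln k\le dL\le(j+1)^2$ and $2^{1-j}(j+1)^2<1$. $\square$

**Results.** We can now combine the two theorems.

**Corollary 1.** *Let $\ln N\ge L^2$ and $1\le k\le N/2$. The least $m$ such that every $\delta$-sparse database of $N$ records has $\ell_m(r)\le k$ for at least 99% of its records is $\Theta(F(k))$, with absolute constants. The same holds with 2% in place of 99%.*

**Proof.** The lower bound is Theorem 2. For the upper bound, use Theorem 1 with $\lambda=100$ and with $\max(1,k/100)$ in place of $k$. If $k<100$, remove the at most 99 remaining rivals with one clue each. Since $d\ge1$,
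$$F(k/100)=100^{1/d}F(k)+d(100^{1/d}-1)\le100F(k)+99.$$
So $O(F(k)+1)$ clues suffice, and this much needs only $N\ge32/\delta$. Finally, $F(k)\ge\ln(N/k)\ge\ln2$. $\square$

Entropic de-anonymization in [1] measures the information that the adversary still lacks. For the uniform distribution on the smallest lineup, this is the average of $\ln\ell_m(r)$. Let $\mathcal H(m)$ be its maximum over $\delta$-sparse databases of $N$ records.

**Corollary 2.** *If $\ln N\ge L^2$ and $m\ge3$, then*
$$\ln N-d\ln\Big(1+\frac{2^{28}m}{d}\Big)-2\ \le\ \mathcal H(m)\ \le\ \max\Big\{0,\ \ln N-d\ln\Big(1+\frac{m-3}{6d}\Big)\Big\}+2 .$$

**Proof.** For the lower bound, apply Theorem 2 to the $k$ with $F(k)=2^{28}m$. If this $k$ is below 1, the bound is trivial. For the upper bound, take the least $k\ge1$ with $6F(k)+3\le m$. By Theorem 1, the average of $\ln(\ell_m(r)/k)$ is at most $\sum_{\lambda\ge1}\lambda^{-1}\ln(1+1/\lambda)<2$. $\square$

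Thus, for $1\le t\le1/\delta$, the best $td$ clues remove a fraction $(\ln t\pm O(1))/L$ of the initial entropy in the worst sparse database. Each further constant fraction of the target's identity multiplies the number of clues by a power of $1/\delta$.

### 5.2 Are the assumptions needed?

Theorem 1 uses sparsity, exact matching, and clues selected with knowledge of the record. Elementary examples show that each is necessary.

**Theorem 3.** *Fix $\delta\le1/8$ and $0<\gamma<1$. Let $N$ be a sufficiently large power of two and $k=N^\gamma$. In each setting below there is a database without nulls on which success for half of the targets requires the stated number of clues. The implied constants are absolute. In (a)–(c), the database is $\delta$-sparse and success means a lineup of size at most $k$.*

*(a) The attributes are uniformly random: $\Omega(\ln(N/k)/\delta)$.*

*(b) The adversary asks for attribute values adaptively, knowing only the database and the earlier answers: $\Omega\big(\ln(N/k)/(\delta\ln\frac1\delta)\big)$.*

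*(c) The clues are chosen optimally, but ratings that differ by at most 1 count as agreeing, both in $\mathrm{Sim}$ and in matching: $\Omega(\ln(N/k)/\delta)$.*

*(d) The clues are exact and chosen optimally, the database need not be sparse, and success means that fewer than $k$ matches have similarity at most $1-\delta$ to the target: $\Omega(\ln(N/k)/\delta)$.*

**Proof.** Let $R=\lfloor1/(2\delta)\rfloor$, so that $R-1\ge1/(4\delta)$.

(a) Pad a Hadamard table of size $N$ with constant columns until the original columns are a $1/R$ fraction of the total. Success requires $\log_2(N/k)$ clues from the original columns. By Markov's inequality, this has probability at most $m/(R\log_2(N/k))$.

(b) Take $\lceil\ln^2N\rceil$ columns of independent bits, each equal to 1 with probability $2\delta$. Two rows differ in each column with probability at least $3\delta$, so the database is $\delta$-sparse with probability $1-o(1)$.

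Let $h$ be the binary entropy function in nats. We may assume $m\le\ln N/h(4\delta)$. There are $\exp(O(\ln N\ln\ln N))$ ways to choose at most $m$ statements and one unqueried column. Given that the lineup has size greater than $k$, the fraction of ones that this column has in the lineup exceeds $4\delta$ with probability at most $e^{-2\delta k/3}$, by a Chernoff bound. So in some sparse database this never happens.

In that database, stop questioning once the lineup has size at most $k$. For a uniform target, each answer has conditional entropy at most $h(4\delta)$. The entropy of the transcript equals the average of $\ln(N/\text{final lineup size})$. Success for half of the targets therefore requires $m\,h(4\delta)\ge\frac12\ln(N/k)$.

(c) Use $R$ blocks of $N$ columns each, and write Hadamard rows with ratings 1 and 3 in place of bits 0 and 1. Let $n$ be the largest power of two not exceeding $\delta N/50$.

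For each block other than the first, create $n-1$ decoys. In that block they carry the nonzero rows of a Hadamard table of size $n$, with columns repeated. They have rating 2 in the first block and rating 1 elsewhere. All other records, at least 99% of the total, are targets. They carry distinct Hadamard rows in the first block and rating 1 elsewhere.

Any two records have ratings 1 and 3 opposite each other on at least half of some block, so the database is $\delta$-sparse. A target's clues in the first block exclude no decoy. Some other block receives at most $m/(R-1)$ clues, and at least $n2^{-m/(R-1)}-1$ of its decoys survive. This is at least $k$ whenever $m\le\frac1{4\delta}\log_2\frac{\delta N}{200k}$.

(d) Make the first block of the previous database constant, and use the same count. $\square$

The bound in (b) is attained in every sparse database without nulls. In a lineup of at least two records, some attribute distinguishes a random pair with probability at least $\delta/2$. Its most frequent value then has share at most $1-\delta/4$, so its entropy is $\Omega(\delta\ln\frac1\delta)$. The answers have total entropy $\ln N$. Asking such questions therefore identifies a uniform target in $O(\ln N/(\delta\ln\frac1\delta))$ steps on average.

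Compare this with Corollary 1. For unique identification in the worst sparse database, knowing in advance which facts are most revealing is worth only a constant factor over asking questions. For a lineup of size $N^\gamma$, it is worth a factor of order $\delta^{-\gamma}$.

## 6 Conclusions

We have determined, up to constant factors, how far the lineup bounds of Narayanan and Shmatikov can be improved by the best choice of exact clues, for every lineup size up to $N/2$ and all $N\ge\exp(\ln^2(32/\delta))$. The improvement is polynomial in $1/\delta$ for partial de-anonymization and only logarithmic for complete de-anonymization.

These are worst-case results, and they matter most under mild sparsity, when $\delta$ is small. We have not optimized the constants, and the lower bound makes no numerical prediction about the Netflix data. Finding the leading constant in Corollary 1 remains open.

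## Appendix A. Glossary of terms

| Symbol | Meaning |
|---|---|
| $N$ | Number of records |
| $\delta$ | Separation between records |
| $m$, $k$ | Number of clues; lineup size |
| $L$, $d$ | $\ln(32/\delta)$; $\ln N/L$ |
| $F(k)$ | $d((N/k)^{1/d}-1)$ |
| $\ell_m(r)$ | Size of the smallest lineup obtainable from $m$ clues about $r$ |
| $\mathcal H(m)$ | Worst-case average of $\ln\ell_m(r)$ |
| $E$, $H$, $\kappa$ | Lineup, potential targets and exponent in Algorithm 1 |
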